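# A short proof of the error bound for a recursive nonlinear least-squares algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified extended Kalman filter (MEKF) of Alessandri, Cuneo, Pagnan, and Sanguineti is considered. Its error is known to be exponentially bounded under six assumptions, which include density of the model class, a curvature condition on the cost, bounded covariance matrices, and an eigenvalue condition on the linearization. A short proof of this theorem is given. The eigenvalue condition is tested on a single vector, and the resulting scalar bounds telescope. Under the same assumptions, the proof shows more: the norm of the error never increases and tends to zero exponentially, at an explicit rate that is attained in an example. Bounded residuals and bounded drift are also treated, using only the boundedness and eigenvalue assumptions.

**Keywords** Nonlinear least squares · Extended Kalman filter · Recursive optimization · Exponential convergence

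## 1 Introduction

The extended Kalman filter (EKF) can serve as an incremental method for nonlinear least squares [2, 3]. Its stability is usually studied through the Lyapunov function $e^TP_t^{-1}e$, where $e$ is the error and $P_t$ the covariance matrix. This function comes from linear filtering [4] and has been applied to the EKF in both deterministic [5–7] and stochastic [8] settings.

Following [8], Alessandri, Cuneo, Pagnan, and Sanguineti proved that the error of their MEKF algorithm is exponentially bounded under Assumptions 1–6 below [1, Theorem 2]. We know of no other proof of that theorem. Their argument estimates the motion of the minimizers, expands the Lyapunov function, and controls the terms by three lemmas: a set of Young inequalities, a bound on the gain, and a matrix inequality derived from the Riccati equation.

In this paper, these steps are replaced by two observations. First, the assumptions force the minimizers to coincide and to fit the data exactly, so the error equation has no forcing terms. Second, Assumption 6, tested on a leading eigenvector of $P_t$, shows that one step multiplies the Euclidean norm of the error by at most $\rho\|P_{t+1}\|/\|P_t\|$, with $\rho<1$. The product of these factors telescopes. The proof needs no covariance-weighted Lyapunov function, no Young inequality, no bound on the gain, and no matrix inversion lemma.

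The closest earlier idea belongs to linear recursive least squares with a forgetting factor $\lambda$. There the error obeys the identity $e_t=\lambda^tP_tP_0^{-1}e_0$, which gives convergence without a Lyapunov argument; see Goel, Bruce, and Bernstein [9, Eq. 14 and Theorem 7]. The identity fails for the MEKF, because of the nonlinearity and of an additive term in the covariance update. Our second observation is a substitute for it at the level of norms.

Section 2 contains the statement and proof of the theorem. Section 3 shows that the second observation also handles nonzero forcing terms. An example in Sect. 4 attains the rate, and Sect. 5 concludes. The only lemma is proved in the Appendix.

## 2 Statement and analysis of the algorithm

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|v\|_R^2=v^TRv$. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$. Symmetric matrices are ordered as quadratic forms.

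Let $X\subset\mathbb R^m$ and $Y\subset\mathbb R^p$ be compact, and let $C(X,Y)$ be the set of continuous maps from $X$ to $Y$, with the supremum distance. The data are $x_t\in X$ and $y_t=f(x_t)$, $t=0,1,\dots$, for an unknown $f\in C(X,Y)$. They are to be fitted by a model $\gamma:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$.

**Problem NLS$_t$** For given symmetric positive definite weights $R_i$, minimize over $w\in\mathbb R^n$ the cost
$$J_t(w)=\frac1{t+1}\sum_{i=0}^t\|y_i-\gamma(w,x_i)\|_{R_i}^2 .$$

**MEKF Algorithm** [1] Fix $\alpha,\epsilon>0$, a vector $\hat w_0$, and a symmetric matrix $P_0>0$. For $t=0,1,\dots$, put $H_t=\frac{\partial\gamma}{\partial w}(\hat w_t,x_t)$ and compute
$$K_t=P_tH_t^T(H_tP_tH_t^T+R_t)^{-1},\tag{1}$$
$$\hat w_{t+1}=\hat w_t+K_t\,[y_t-\gamma(\hat w_t,x_t)],\tag{2}$$
$$P_{t+1}=(1+\alpha)(S_t+\epsilon I),\qquad\text{where } S_t=(I-K_tH_t)P_t.\tag{3}$$

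The assumptions and their numbering are those of [1]. As in [1, Eqs. 8 and 10], whenever a derivative is integrated along a segment, it is understood to exist there and to obey the fundamental theorem of calculus.

**Assumption 1** Each Problem NLS$_t$ has a minimizer $w_t^\circ$ lying in a set $W\subset\mathbb R^n$.

**Assumption 2** The family $\{\gamma(w,\cdot):w\in W\}$ is dense in $C(X,Y)$.

**Assumption 3** The model $\gamma(w,x)$ is continuously differentiable in $x$ for each $w\in W$, and Lipschitz in $w\in W$ for each $x\in X$.

**Assumption 4** Each $J_t$ is twice continuously differentiable on $W$ and, for some $l_{\min}>0$ and all $t$,
$$\int_0^1\nabla^2J_t\big(sw_t^\circ+(1-s)w_{t+1}^\circ\big)\,ds\ \ge\ l_{\min}I .$$

Define the drift $\varphi_t=w_{t+1}^\circ-w_t^\circ$ and the residual $\eta_t=y_t-\gamma(w_t^\circ,x_t)$.

**Theorem 1** *Under Assumptions 1, 2, and 4, one has $\eta_t=0$ and $\varphi_t=0$ for all $t$.*

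*Proof* By Assumption 2, the model approximates $f$ arbitrarily well at $x_0,\dots,x_t$, so $\inf J_t=0$. By Assumption 1, $J_t(w_t^\circ)=0$. Thus $w_t^\circ$ fits the data with indices $0,\dots,t$ exactly, and $\eta_t=0$.

The vector $w_{t+1}^\circ$ fits these data too. Hence the nonnegative function $g(s)=J_t(sw_t^\circ+(1-s)w_{t+1}^\circ)$ vanishes at both ends of $[0,1]$, and Assumption 4 gives
$$0\ \ge\ g'(1)-g'(0)=\int_0^1g''(s)\,ds\ \ge\ l_{\min}\|\varphi_t\|^2.\qquad\square$$

The remaining assumptions involve the algorithm.

**Assumption 5** For some positive constants $\eta_{\max},h_{\max},p_{\min},p_{\max},r_{\min}$ and all $t$:

- (i) $\eta_t\eta_t^T\le\eta_{\max}I$;
- (ii) $\|H_t\|\le h_{\max}$;
- (iii) $p_{\min}I\le P_t\le p_{\max}I$;
- (iv) $R_t\ge r_{\min}I$.

**Assumption 6** For all $t$, one has $\lambda_{\max}(F_t)\le\lambda_{\min}(G_t)$, where
$$\Lambda_t=\int_0^1\frac{\partial\gamma}{\partial w}\big(sw_t^\circ+(1-s)\hat w_t,\,x_t\big)\,ds,$$
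$$F_t=(I-K_t\Lambda_t)^TP_{t+1}^{-1}(I-K_t\Lambda_t),\qquad G_t=(I-K_tH_t)^TP_{t+1}^{-1}(I-K_tH_t).$$

**Definition 1** We call $\{v_t\}$ *exponentially bounded* when $\|v_t\|^2\le c_0\|v_0\|^2c_1^t+c_2$ for all $t$, with constants $c_0,c_2>0$ and $0<c_1<1$.

Let $e_t=w_t^\circ-\hat w_t$ be the estimation error, and set
$$\rho=\frac1{1+\alpha}-\frac{\epsilon}{p_{\max}} .$$
The next result contains [1, Theorem 2].

**Theorem 2** *Under Assumptions 1, 2, 4, 5(iii), and 6, one has $0<\rho<1$ and, for all $t$,*
$$\|e_{t+1}\|\le\|e_t\|,\qquad \|e_t\|\le\rho^t\,\frac{\|P_t\|}{\|P_0\|}\,\|e_0\|.\tag{4}$$
*In particular, $\{e_t\}$ is exponentially bounded with $c_0=p_{\max}/p_{\min}$, $c_1=\rho$, and every $c_2>0$.*

*Proof* By Theorem 1, $w_{t+1}^\circ=w_t^\circ$ and
$$y_t-\gamma(\hat w_t,x_t)=\gamma(w_t^\circ,x_t)-\gamma(\hat w_t,x_t)=\Lambda_te_t .$$
So Eq. 2 reads $e_{t+1}=(I-K_t\Lambda_t)e_t$. Lemma 1 (see the Appendix) gives $0<S_t\le P_t$ and
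$$\|e_{t+1}\|\le\frac{\|S_t\|}{\|P_t\|}\,\|e_t\|\le\|e_t\|.\tag{5}$$
By Eq. 3, $\|P_{t+1}\|=(1+\alpha)(\|S_t\|+\epsilon)$, and therefore
$$0<\frac{\|S_t\|}{\|P_{t+1}\|}=\frac1{1+\alpha}-\frac{\epsilon}{\|P_{t+1}\|}\le\rho<1.\tag{6}$$
Dividing the first inequality in Eq. 5 by $\|P_{t+1}\|$, we get
$$\frac{\|e_{t+1}\|}{\|P_{t+1}\|}\le\rho\,\frac{\|e_t\|}{\|P_t\|},$$
and Eq. 4 follows by induction. Finally, $\|e_t\|^2\le\|e_0\|\,\|e_t\|\le(p_{\max}/p_{\min})\,\rho^t\|e_0\|^2$. $\square$

Let us compare these results with those of [1]. The bound obtained there has the same $c_0$, a fixed positive $c_2$, and $c_1=1/(1+k_2)$ with $0<k_2\le\epsilon/p_{\max}$. Since $\rho<1-k_2<1/(1+k_2)$, Theorem 2 implies that bound with its explicit constants. Theorem 1 also gives the convergence of $\{w_t^\circ\}$ asserted in [1, Theorem 1]. In [1] this is inferred from $\varphi_t\to0$, which alone would not suffice.

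The assumptions of [1] are restrictive, and our proof takes advantage of this. Lemma 1 uses Assumption 6 as stated, whereas the Lyapunov argument needs only its consequence $F_t\le G_t$. Moreover, Theorem 1 gives $\nabla^2J_0(w_0^\circ)=2D^TR_0D$, where $D=\frac{\partial\gamma}{\partial w}(w_0^\circ,x_0)$ is a $p\times n$ matrix. Since $w_1^\circ=w_0^\circ$, Assumption 4 makes this Hessian positive definite. So Assumptions 1, 2, and 4 can hold together only if $p\ge n$.

## 3 Perturbed version: nonzero residuals and drift

In view of the last remark, it is useful to have a bound that does not rely on Theorem 1. The triangle inequality is enough to obtain one.

**Theorem 3** *Let $\{w_t^\circ\}$ be any sequence in $\mathbb R^n$, and define $\varphi_t$, $\eta_t$, $\Lambda_t$, and $e_t$ from it as above. Suppose that $\varphi_{\sup}=\sup_t\|\varphi_t\|<\infty$ and that Assumptions 5 and 6 hold. Then $0<\rho<1$ and, for all $t$,*
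$$\|e_t\|\le\frac{p_{\max}}{p_{\min}}\Big(\rho^t\|e_0\|+\frac{d}{1-\rho}\Big),\qquad d=\varphi_{\sup}+\frac{p_{\max}h_{\max}\sqrt{\eta_{\max}}}{r_{\min}}.\tag{7}$$
*In particular, $\{e_t\}$ is exponentially bounded with $c_1=\rho^2$.*

*Proof* Now $y_t-\gamma(\hat w_t,x_t)=\Lambda_te_t+\eta_t$, so Eq. 2 gives the error equation used in [1]:
$$e_{t+1}=(I-K_t\Lambda_t)e_t+\varphi_t-K_t\eta_t .$$
By Lemma 1(i), $K_t=S_tH_t^TR_t^{-1}$ and $\|S_t\|\le p_{\max}$, so $\|\varphi_t-K_t\eta_t\|\le d$. Neither Lemma 1 nor Eq. 6 uses the optimality of $w_t^\circ$. Hence
$$\frac{\|e_{t+1}\|}{\|P_{t+1}\|}\le\rho\,\frac{\|e_t\|}{\|P_t\|}+\frac d{p_{\min}} .$$
Iterating and summing the geometric series yields Eq. 7. The last claim follows from $(a+b)^2\le2a^2+2b^2$. $\square$

## 4 Application to a scalar example

For any $\alpha,\epsilon>0$, the rate $\rho$ in Eq. 4 is attained. Take $n=m=p=1$, $X=\{0\}$, $Y=W=[-1,1]$, $f=0$, $\gamma(w,x)=w$, and $R_t=1$. Then $J_t(w)=w^2$, $w_t^\circ=0$, and $H_t=\Lambda_t=1$.

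The covariance update is the map
$$q\mapsto(1+\alpha)\Big(\frac q{q+1}+\epsilon\Big).$$
It is continuous and bounded on $[0,\infty)$ and positive at $0$, so it has a fixed point $\bar q>0$. With $P_0=\bar q$, Assumptions 1–6 hold with $p_{\min}=p_{\max}=\bar q$. By Eq. 3, $1-K_t=S_t/\bar q=\rho$. Hence $e_t=\rho^te_0$, and the second inequality in Eq. 4 is an equality.

## 5 Conclusions

Under the assumptions of [1], the exponential boundedness of the MEKF error follows from exact interpolation, one eigenvector computation, and a telescoping product. The same argument gives monotone exponential convergence to zero. With bounded residuals and drift, Assumptions 5 and 6 still give exponential boundedness. As in [1], these two assumptions are conditions on the run of the algorithm, and we have not addressed how to verify them in advance.

## Appendix

Part (i) of the lemma is classical. Its proof, through Joseph's form of the covariance update [10], is included for completeness. Part (ii) is the key estimate.

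**Lemma 1** *For every $t$, the following hold.*

*(i) $0<S_t\le P_t$ and $K_tR_t=S_tH_t^T$.*

*(ii) Under Assumption 6, $\|I-K_t\Lambda_t\|\le\|S_t\|/\|P_t\|$.*

*Proof* We omit the index $t$ and write $P_+$ for $P_{t+1}$.

(i) Suppose that $P>0$, as is true for $t=0$. By Eq. 1, $S=P-PH^T(HPH^T+R)^{-1}HP$ is symmetric and $S\le P$. Also $KR=PH^T-KHPH^T=SH^T$, whence
$$S=S(I-KH)^T+SH^TK^T=(I-KH)P(I-KH)^T+KRK^T .$$
Thus $z^TSz\ge0$, and equality forces $K^Tz=0$ and $z-H^TK^Tz=0$, that is, $z=0$. So $S>0$ and $P_+>0$, which completes the induction.

(ii) By Eq. 3, the eigenvalues of $SP_+^{-1}S$ are $\lambda^2/[(1+\alpha)(\lambda+\epsilon)]$, where $\lambda$ runs over the eigenvalues of $S$. This expression increases with $\lambda>0$, so the largest of them is $\|S\|^2/\|P_+\|$.

Choose a unit vector $v$ with $Pv=\|P\|v$. The definition of $S$ gives $(I-KH)v=Sv/\|P\|$. Using $P_+^{-1}\ge I/\|P_+\|$ and then Assumption 6, we obtain
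$$\frac{\|I-K\Lambda\|^2}{\|P_+\|}\le\lambda_{\max}(F)\le\lambda_{\min}(G)\le v^TGv=\frac{v^TSP_+^{-1}Sv}{\|P\|^2}\le\frac{\|S\|^2}{\|P\|^2\,\|P_+\|}.$$
Multiplying by $\|P_+\|$ and taking square roots proves the claim. $\square$
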